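# Opponent-informed Q-learning in turn games: finite computation can be exponential

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how long opponent-informed Q-learning, a method of Anderson, Darken, and Hespanha, needs to protect both players of a deterministic zero-sum turn game against given lists of opponent policies. We consider the tabular method with unit step size, zero initialization, a fixed tie-breaking order, and no replay of past episodes. We construct win/lose games with $O(n)$ states and two listed policies per player in which, if each episode is updated backward in time, both learned policies lose to a listed opponent throughout the first $2^n$ episodes. This holds for every schedule of opponents, so no stopping rule can help. In a second family, with lists of bounded size, the exit condition fails for $2^n$ episodes under every schedule and every order of updates. In contrast, for integer rewards of polynomial magnitude, self-play stops after polynomially many episodes, and a one-sided variant of the update protects against one listed policy per player in polynomial time. The first lower bound also applies to this variant.

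## I. Introduction

Anderson, Darken, and Hespanha [1] adapt Q-learning to zero-sum turn games and prove finite convergence for deterministic finite-time games under full exploration. For games too large to explore, they propose *opponent-informed exploration*: each player's greedy policy is trained against the other's and against a fixed list of opponents, until the Q-function stops changing. The final value is then a security level against the lists. In their experiments this happens after a small part of the game has been visited. They give no bound on the number of episodes.

It is natural to hope for a bound polynomial in the number of states visited, or at least in the size of the whole game. We show that neither exists. Throughout, the step size is one, the table starts at zero, ties are broken in a fixed order, and only samples from the latest episode are updated.

Our main result, in Section III, concerns the policies themselves. With two listed policies per player, both greedy policies can remain unprotected for a number of episodes exponential in the size of the game. The opponents may be scheduled with full knowledge of the game. The result requires that each episode be updated backward or, more generally, that an opponent be kept until its episode produces no further change. Exploration is not the cause of the delay, since all but $O(n)$ of these episodes visit nothing new. Instead, the lists force the learner to duplicate outdated values before it can correct them.

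Section IV drops the requirement on the updates and proves an exponential lower bound for the exit condition, with lists of bounded size. Section V gives polynomial upper bounds, for small integer rewards, for self-play and for a one-sided update with one listed policy per player. For that update, the cost therefore jumps from polynomial to exponential between one and two listed policies per player.

### A. Related work

For *single-player deterministic Q-learning*, Whitehead [2] gave exponential bounds caused by undirected exploration. Koenig and Simmons [3] showed that a suitable initialization or reward representation makes reaching a goal polynomial.

The *asynchronous Bellman–Ford algorithm* can perform exponentially many updates by propagating outdated values [4], and we borrow this idea. In those examples an adversary selects a slow schedule, while the synchronous schedule is polynomial. Here the game must make every schedule slow.

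*Exponential lower bounds for solving games* are known for strategy iteration [5], [6] and for the double oracle algorithm [7]. The latter is the closest in spirit, but its lists grow during the run and its examples use simultaneous moves. Our lists are fixed and our games are deterministic, acyclic, and turn-based.

*Backward updating* of episodes is a standard way to accelerate Q-learning [8], [9]. Our constructions also use the equivalence between potential-based shaping and initialization [10] and, in Section IV, the handshakes of self-timed circuits [11].

## II. Turn games and opponent-informed learning

We consider games on a finite acyclic graph with state set $\mathcal S$ and initial state $s_1$. Each nonterminal state belongs to player $\mathsf P_1$ or $\mathsf P_2$ and has an ordered set of actions. Action $a$ at $s$ leads to $f(s,a)$ and pays $\rho(s,a)$ from $\mathsf P_2$ to $\mathsf P_1$. The total payment under state-feedback policies $\pi_1,\pi_2$ is $J(\pi_1,\pi_2)$.

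### A. Tables and episodes

We write the Q-function from the viewpoint of $\mathsf P_1$, so our table $q$ is that of [1] with the sign reversed at the states of $\mathsf P_2$. Let $v(s)$ be $\max_a q(s,a)$ at states of $\mathsf P_1$, $\min_a q(s,a)$ at states of $\mathsf P_2$, and zero at terminal states. Initially $q=0$, and an *update* is

$$q(s,a)\leftarrow \rho(s,a)+v(f(s,a)).\tag{1}$$

The right-hand side is the *target* of the entry, and an entry equal to its target is *consistent*. The greedy policies $\pi_1^q,\pi_2^q$ choose the first action that attains $v(s)$.

Given lists $\Pi_1,\Pi_2$ of policies for the two players, the *training pairs* are

$$(\pi_1^q,\sigma)\ \text{ for }\sigma\in\Pi_2,\qquad(\mu,\pi_2^q)\ \text{ for }\mu\in\Pi_1,\qquad(\pi_1^q,\pi_2^q).$$

An *episode* simulates one training pair from $s_1$, with the table frozen, and then updates entries sampled in that play. Unless stated otherwise, the pair is arbitrary, and the updates may come in any order, with repetitions and omissions.

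The *one-sided variant* omits self-play. It applies (1) only when this lowers the entry in an episode against $\sigma\in\Pi_2$, or raises it in an episode against $\mu\in\Pi_1$.

### B. Stationary and protective tables

A table is *stationary* if every training pair samples only consistent entries. The exit condition of [1, Sec. VI] implies stationarity. A table is *protective* if

$$J(\mu,\pi_2^q)\le v(s_1)\le J(\pi_1^q,\sigma),\qquad\forall\mu\in\Pi_1,\ \sigma\in\Pi_2.\tag{2}$$

Along a play of $(\pi_1^q,\sigma)$ we have $v(s)\le q(s,a)$ at every step. If no sampled entry exceeds its target, summing along the play gives the right inequality in (2). The left one is symmetric. In particular, stationary tables are protective, as in [1, Sec. V].

### C. Shifted tables

We specify rewards through a potential $\Phi$ and offsets $c$, as

$$\rho(s,a)=c(s,a)+\Phi(f(s,a))-\Phi(s).$$

Put $\bar q(s,a)=q(s,a)+\Phi(s)$ and $\bar v=v+\Phi$. The greedy policies are unchanged, all entries at $s$ start at $\Phi(s)$, and (1) becomes

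$$\bar q(s,a)\leftarrow c(s,a)+\bar v(f(s,a)).$$

In Sections III and IV, entries and state values refer to this shifted table.

## III. Protection against two opponents

A *session* is a run of consecutive episodes with the same training pair, at the end of which all entries sampled in its last episode are consistent. An episode whose samples are updated from last to first is a session by itself.

**Theorem 1 (Exponential time to protection).** *For every $n\ge1$ there is a game with $O(n)$ states, two actions per nonterminal state, rewards in $\{-1,0,1\}$, total payments in $\{0,1\}$, and $|\Pi_1|=|\Pi_2|=2$, with the following property. For every sequence of sessions,*

$$\min_{\sigma\in\Pi_2}J(\pi_1^q,\sigma)=0,\qquad\max_{\mu\in\Pi_1}J(\mu,\pi_2^q)=1\tag{3}$$

*at every moment of the first $2^n$ sessions. The same holds for the one-sided variant.*

Under (3), no number can take the place of $v(s_1)$ in (2). We prove the theorem by reducing the learning dynamics to a process on a network of bits, and then building a network on which that process is long.

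### A. Request networks

A *network* is a rooted acyclic graph in which every edge stores a bit. It has two sinks, $\bot$ of value 0 and $\top$ of value 1. The other nodes are of three kinds:

- A *buffer* has one outgoing edge, whose bit is its value.
- An *OR gate* has outgoing edges labeled 0 and 1, at most one of which stores 1. Its value is the larger bit.
- An *AND gate* has outgoing edges labeled 0 and 1, at most one of which stores 0. Its value is the smaller bit.

A *raise* with label $\ell\in\{0,1\}$ travels from the root until it meets $\bot$ or a node of value 1. At an OR gate it takes the edge labeled $\ell$, and at an AND gate the edge that stores 0. If it meets $\bot$, it is *blocked* and nothing changes. Otherwise it *succeeds*, and all edges it traversed are set to 1.

A *lower* is defined dually. It takes the edge labeled $\ell$ at an AND gate and the edge that stores 1 at an OR gate. It is blocked at $\top$, and it succeeds at a node of value 0, setting the traversed edges to 0.

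Raises and lowers are called *requests*. A successful request flips every node it crosses and preserves the conditions on the gates. A network is *forced for $K$ steps* if its root starts at 0 and, in each of the first $K$ steps of the sequence raise, lower, raise, …, exactly one label succeeds.

**Proposition 1 (From networks to games).** *A network with $m$ nodes that is forced for $K$ steps yields a game with $O(m)$ states, and with actions, rewards, payments, and lists as in Theorem 1, in which (3) holds throughout the first $K-1$ sessions. This is also true for the one-sided variant.*

*Proof of Proposition 1.* A *guard* is a state of $\mathsf P_1$ followed by a state of $\mathsf P_2$. At each of them, the first action *quits* and the second *passes* on. Quitting leads to $\bot$ for $\mathsf P_1$ and to $\top$ for $\mathsf P_2$.

Place a guard on every edge and at the entrance of every node other than the sinks, which are the terminal states. Behind its entrance guard, an OR gate becomes a state of $\mathsf P_1$ and an AND gate a state of $\mathsf P_2$, with the two edges as actions. A buffer needs no further state. Play starts at the entrance of the root. For $\ell\in\{0,1\}$, the listed policies $\mu_\ell$ and $\sigma_\ell$ pass every guard and choose edge $\ell$ at their own gates.

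The *bit* of a state is the current value of its node or edge. Let $\Phi$ be the initial bit and let $c=0$. Since the root starts at 0, the total payment is the value of the sink reached.

The *ideal table* for a configuration of the network has quit entries 0 for $\mathsf P_1$ and 1 for $\mathsf P_2$. Its pass entries equal the bit of the guard, and its gate entries equal the bits of the edges. Every state then has value equal to its bit.

Call a state *favorable* if it belongs to $\mathsf P_1$ and has bit 1, or to $\mathsf P_2$ and has bit 0. The two ideal entries are equal at an unfavorable state and differ at a favorable one. At a favorable guard state, the first action is the worse one for the owner. Order the actions of each initially favorable gate in the same way.

The initial table then differs from the ideal one exactly at the first actions of the favorable states. Call these entries *fresh* until they are updated. A fresh entry ties with the other entry of its state, so it attracts the greedy policy without affecting the value. We prove the following invariant.

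> Between sessions, the table is ideal for the current configuration, except for fresh entries at states whose bit has never changed. Each session executes at most one successful request.

Suppose the root has value 0. A greedy $\mathsf P_1$ then quits at once, on a consistent entry, so only the pairs $(\mu_\ell,\pi_2^q)$ can change the table. Whenever such a pair enters a guard with bit 1, it ends at $\top$ from that guard, using consistent entries.

Consider the route of the raise with label $\ell$. All states before its stopping node have bit 0. The policy $\mu_\ell$ follows this route, and so does $\pi_2^q$ unless it meets a fresh entry. There are three cases.

1. *The play meets a fresh entry.* Then $\mathsf P_2$ either quits or takes an edge with bit 1, and the play ends at $\top$. The fresh entry is the only inconsistent sample. Updating it makes it ideal and changes no value.
2. *There is no fresh entry on the route, and the raise is blocked.* All samples are consistent.
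3. *There is no fresh entry on the route, and the raise succeeds.* The play ends at $\top$. The only inconsistent sample is the last entry of the route.

In case 3, we claim that for the rest of the session the table differs from the present one only in that a final segment of the route has been set to 1. Every state of such a segment has value 1, because the off-route entries at its $\mathsf P_2$ states equal 1.

A new episode of the same pair follows the unmodified part of the route. After that it uses only consistent entries equal to 1 and ends at $\top$. Indeed, $\mu_\ell$ stays on the route, $\mathsf P_2$ quits at its first guard state, and both actions of a modified AND gate lead to guards of value 1. Thus the only effective update extends the segment by one entry, which proves the claim.

That entry is sampled in every such episode, so the session cannot end until the entire route is set to 1. The raise has then been executed. Further episodes of the same pair end in the first guard and change nothing.

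When the root has value 1, the same argument applies with the players and the bits exchanged. Pairs with a greedy $\mathsf P_2$ now end at the second state of the first guard. This proves the invariant. Every change above has the direction permitted by the one-sided variant, which therefore behaves identically.

It remains to verify (3). During the first $K-1$ sessions, at most $K-1$ requests are executed, so some label succeeds at the current step.

If $\bar v(s_1)=0$, the greedy $\mathsf P_1$ quits and receives 0. The policy $\mu_\ell$ with the successful label receives 1, by cases 1 and 3.

If $\bar v(s_1)=1$, the policy $\sigma_\ell$ with the successful label holds the greedy $\mathsf P_1$ to 0. The greedy $\mathsf P_2$ quits at the second state and pays 1, unless the current lower has been completed on all entries but the first. In that event a listed $\mu_\ell$, which passes the first state regardless, already faces the next configuration. The successful label of the next raise then receives 1. ∎

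### B. A network that is forced for exponentially many steps

**Proposition 2 (Doubling).** *For every $n\ge1$, some network with $O(n)$ nodes is forced for $2^{n+2}$ steps.*

*Proof of Proposition 2.* A *letter* $\ell$ is a raise followed by a lower, both with label $\ell$. A node of initial value 0, viewed as a root, *spells* a word $w$ if the following holds when the letters of $w$ are presented in order: both requests of each letter succeed, and just before each letter a raise with the other label would be blocked.

*Modules.* Write $\bar\jmath=1-j$. The module $M_j[X,Y,Z]$ is entered at an AND gate. Edge $\bar\jmath$ of this gate leads to $Z$. Its edge $j$ leads to an OR gate, whose edge $j$ leads to $X$ and whose edge $\bar\jmath$ leads to $Y$.

Between letters the module has value 0 and remembers the last letter that crossed it:

- After $j$, only edge $\bar\jmath$ of the AND gate stores 1.
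- After $\bar\jmath$, only edge $j$ of the AND gate and edge $\bar\jmath$ of the OR gate store 1.

The routing rules preserve this description and give the following exits.

| last letter | new letter | raise exits to | lower exits to |
|---|---|---|---|
| $j$ | $j$ | $X$ | $X$ |
| $j$ | $\bar\jmath$ | $Y$ | $Z$ |
| $\bar\jmath$ | $j$ | $Z$ | $Y$ |
| $\bar\jmath$ | $\bar\jmath$ | $Z$ | $Z$ |

Every module starts with last letter 0. Three components route whole letters:

- $\mathrm{Rep}_j[X,Y]=M_j[X,Y,Y]$ sends a $j$ that follows a $j$ to $X$, and every other letter to $Y$.
- $\mathrm{No}_j[Y]=\mathrm{Rep}_j[\bot,Y]$ blocks a $j$ that follows a $j$.
- $\mathrm{Split}[X_0,X_1]$, an OR gate of initial value 0, sends letter $\ell$ to $X_\ell$.

*Base.* Let $b$ be the first of a chain of three buffers with values $1,0,1$, leading to $\bot$. Four alternating requests sent to $b$ succeed, stopping at the three buffers and at $\bot$ in turn. Hence $\mathrm{No}_0[\mathrm{No}_1[b]]$ spells $10$.

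*Induction.* Suppose $x$ spells a concatenation $w$ of the words $0$ and $10$. We add 22 nodes, so that the new root $C_1$ spells the word obtained from $w$ by the substitution

$$10\mapsto101000,\qquad 0\mapsto0.\tag{4}$$

Write $p_1\cdots p_6=101000$ for a *block*, and $p_0$ for a letter 0 outside the blocks. The first nine components are as follows.

| component | letters received |
|---|---|
| $C_1=\mathrm{No}_1[C_2]$ | all |
| $C_2=\mathrm{Rep}_0[C_4,C_3]$ | all |
| $C_3=\mathrm{Split}[u_1,C_4]$ | $p_1,p_2,p_3,p_4$ |
| $C_4=\mathrm{Rep}_1[C_8,C_5]$ | $p_0,p_1,p_3,p_5,p_6$ |
| $C_5=\mathrm{Rep}_0[C_7,C_6]$ | $p_0,p_1,p_5,p_6$ |
| $C_6=\mathrm{Split}[C_8,C_7]$ | $p_1,p_5$ |
| $C_7=\mathrm{No}_1[E_1]$ | $p_0,p_1,p_6$ |
| $C_8=\mathrm{No}_0[C_9]$ | $p_3,p_5$ |
| $C_9=\mathrm{No}_1[E_1]$ | $p_3,p_5$ |

The remaining ones are

$$E_1=M_1[u_1,E_2,u_1],\qquad E_2=M_1[u_2,x,u_2],$$

and two buffers of initial value 0, namely $u_1$ leading to $E_2$ and $u_2$ leading to $x$.

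We maintain that, outside the blocks and between letters, every new module has last letter 0 and $u_1,E_2,u_2,x$ have value 0. The second column above then follows row by row. In particular, $E_1$ receives $p_0,p_1,p_3,p_5,p_6$, while $p_2,p_4$ go from $C_3$ to $u_1$. By the exit table, every request arrives at $u_1$, except the lower of $p_1$ and the raise of $p_5$, which go directly to $E_2$.

Both requests of $p_0$ cross $u_1,E_2,u_2,x$, so $x$ receives the letter 0. A block proceeds as follows. Brackets mark a node at which the request stops, and the bit strings give the resulting values of $u_1,E_2,u_2,x$.

| letter | raise | values | lower | values |
|---|---|---|---|---|
| $p_1=1$ | $u_1,E_2,u_2,x$ | 1111 | $E_2,x$ | 1010 |
| $p_2=0$ | $[u_1]$ | 1010 | $u_1,[E_2]$ | 0010 |
| $p_3=1$ | $u_1,E_2,[u_2]$ | 1110 | $u_1,E_2,u_2,[x]$ | 0000 |
| $p_4=0$ | $u_1,E_2,x$ | 1101 | $u_1,E_2,[u_2]$ | 0001 |
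| $p_5=0$ | $E_2,u_2,[x]$ | 0111 | $[u_1]$ | 0111 |
| $p_6=0$ | $u_1,[E_2]$ | 1111 | $u_1,E_2,u_2,x$ | 0000 |

Here $E_2$ is crossed by the letters $1,1,0,0$, the last of which consists of the raise of $p_5$ and the lower of $p_6$. The node $x$ is crossed by the letters $1,0$, which succeed by hypothesis. The block therefore succeeds and restores the stated condition.

Next, a raise with the wrong label is always blocked:

- In place of $p_0$ or $p_1$, it follows the route of the other of these two letters and enters $x$ with the wrong label. It is blocked by hypothesis.
- In place of $p_2$ or $p_4$, a 1 is blocked by $C_1$.
- In place of $p_3$, a 0 crosses $C_1,C_2,C_4,C_5,C_6$ and is blocked by $C_8$.
- In place of $p_5$, a 1 crosses $C_1,C_2,C_3,C_4,C_8$ and is blocked by $C_9$.
- In place of $p_6$, a 1 crosses $C_1,\dots,C_6$ and is blocked by $C_7$.

This completes the induction step. The new word is again a concatenation of $0$ and $10$, with twice as many copies of $10$. After $n$ steps we have a node $x$ that spells a word of length at least $2^{n+1}$.

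*Root.* Finally, add an OR gate whose edge $\ell$ leads to an AND gate $A_\ell$. Edge $\ell$ of $A_\ell$ leads to $x$, and its other edge leads to $\top$. The edges into $\top$ store 1 and the other new edges store 0. Every raise reaches $x$. A lower reaches $x$ if it has the label of the preceding raise, and is blocked otherwise. The network is thus forced for $2^{n+2}$ steps. ∎

*Proof of Theorem 1.* Apply Proposition 1 to the network of Proposition 2. ∎

### C. Tempered exploration

The method in [1] can also mix in Boltzmann policies at several temperatures. These assign equal probabilities to actions with equal entries, which is all we need.

**Corollary 1 (Tempered self-play).** *The game of Theorem 1 can be chosen so that its conclusion holds with probability at least $1-2^{-n}$ when up to $2^n$ extra episodes are inserted between sessions, in which each player is greedy or follows a Boltzmann policy of arbitrary temperature.*

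*Proof.* Put a chain of $2n$ buffers of value 0 in front of the root. Between sessions, all their guards have the same bit. Each guard has an unfavorable state, whose two entries are equal, so an extra episode quits there with probability at least $1/2$. It therefore gets through the chain with probability at most $2^{-2n}$. If it does not, it samples only consistent pass entries and one quit entry, which preserves the invariant of Proposition 1. A union bound completes the proof. ∎

## IV. Arbitrary update orders

Theorem 1 does not cover a learner that makes one forward pass and then changes opponent. For such learners we prove the weaker conclusion that the exit condition fails.

**Theorem 2 (Exponential time to exit).** *For every $n\ge1$ there is a game with $O(n)$ states, a bounded number of actions per state, integer rewards in $[-2,2]$, $|\Pi_1|=1$, and $|\Pi_2|\le44$, in which the table is not stationary at any moment of the first $2^n$ episodes. This holds for every choice of training pairs and of updates among each episode's samples.*

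*Proof.* We first describe a counter, and then a game that forces the learner to run it.

*The counter.* Level 0 has one binary variable $y_0$. Level $k\in\{1,\dots,n\}$ has three:

- $g_k$ is a stored copy of $y_{k-1}$.
- $h_k$ is a stored copy of $g_k$.
- $y_k$ is the minimum of two stored copies, one of $y_{k-1}$ and one of $h_k$.

All variables and copies start at 1. Stage $k$ watches $(y_{k-1},g_k,h_k,y_k)$ and follows a cycle of ten distinct patterns,

$$1111\to0111\to0011\to0010\to1010\to1011\to1001\to1000\to1100\to1110\to1111.$$

Transitions 1 and 4 flip the input $y_{k-1}$. Each other transition results from refreshing one copy. Transitions 2 and 8 refresh $g_k$, and 6 and 9 refresh $h_k$. Transitions 3 and 5 refresh the copy of $y_{k-1}$ in $y_k$, and 7 and 10 refresh the copy of $h_k$ in $y_k$.

A flip is *enabled* if it is the next transition of every stage that watches the variable, except that $y_0$ may flip only twice. An enabled flip stays enabled until it occurs.

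If nothing is enabled, stage $n$ is waiting for its input. By downward induction so is every stage, and $y_0$ has flipped twice. A stage that waits for its input after $2t$ input flips has completed $t$ cycles, so its output has flipped $4t$ times. Hence some flip is enabled until $y_n$ has flipped $2^{n+1}$ times.

*The game.* Bits 0 and 1 are represented by the values 0 and 2. Each variable $z$ has states $T_z,U_z$ of $\mathsf P_1$ and $W_z,R_z$ of $\mathsf P_2$. The first actions of $T_z,U_z,W_z$, called *next*, form the path

$$T_z\to U_z\to W_z\to R_z.$$

The state $R_z$ has a *copy* action to $R_{z'}$ for each variable $z'$ that $z$ copies. All these actions have offset 0. The copy action of $R_{y_0}$ ends the game with offset 2.

The states $T_z,U_z,W_z,R_z$ also have a *leave* action, with offsets $1,0,2,2$ respectively, each leading to a private *router*. The router after $U_z$ belongs to $\mathsf P_1$, and the others to $\mathsf P_2$. The first action of a router ends the game with offset 0. Its other actions are the jumps needed by the listed policies below, with offset $-2$ for $\mathsf P_1$ and 0 for $\mathsf P_2$. The initial state is a router of $\mathsf P_1$ whose first action leads instead to a router of $\mathsf P_2$.

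Set $\Phi=2$ on all states $T_z,U_z,W_z,R_z$ other than $R_{y_0}$, and $\Phi=0$ elsewhere. By induction on the updates, all state values stay in $[0,2]$, routers keep value 0, and greedy players take the first action at every router.

The *reading* of $z$ is $\bar q(T_z,\text{next})/2$. The leave entry at $T_z$ is 1 or 2, so the greedy $\mathsf P_1$ leaves there exactly when the reading is 0. At $U_z$ it takes next, unless the next entry is 0 and the leave entry still has its initial value 2.

*The lists.* The listed policy of $\mathsf P_1$ visits every $T_z$ in turn, takes next, and leaves at $U_z$. The listed policies of $\mathsf P_2$ perform two kinds of jobs.

- The *refresh job* of $z$ jumps to $U_z$, takes next at $W_z$, and leaves at $R_z$.
- The *copy job* of a transition tests every variable watched by the one or two stages involved. To test $z$, it jumps to $T_z$ and leaves at $W_z$ if it gets there, so the router reached reveals the reading. The job is abandoned at the first reading that differs from the pattern enabling the transition. If all agree, it jumps to the appropriate $R_z$, takes the copy action, and leaves at the source. The second flip of $y_0$ has such a job too.

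Assign position $-k$ to the states $T,U,W$ of level $k$ and position $-k+3/2$ to its states $R$. Routers share the position of the state they follow. Within a position, order the variables as $y_k,h_k,g_k$. All visits are made in this order, so the game is acyclic.

A job of level $k$ stays within positions $[-k-1,\,-k+5/2]$. Jobs whose levels differ by at least four thus occupy disjoint intervals, and one state-feedback policy can perform them in sequence. Each level has at most eleven jobs, so $4\cdot11=44$ policies suffice.

*The readings follow the counter.* For each $z$ consider the sequence

$$\bar q(T_z,\text{next}),\quad\bar v(U_z),\quad\bar q(U_z,\text{next}),\quad\bar q(W_z,\text{next}),\quad\bar v(R_z).\tag{5}$$

Each of the first four terms can change only by taking the value of its successor. We maintain three properties.

1. Readings change only by enabled flips.
2. Copy entries hold the values prescribed by the counter, except that the copy for an enabled flip may already have been refreshed.
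3. If no flip of $z$ is enabled, (5) is constant. Otherwise the new value occupies a possibly empty final segment of (5).

These hold initially, when the first flip of $y_0$ is enabled and its new value is already at $R_{y_0}$.

A copy entry is sampled only if its transition is enabled at the start of the episode. The same stage watches the source, so no flip of the source is enabled at that time, and no copy entry of the source is sampled. The target therefore has the prescribed value throughout the episode's updates.

Refreshing the copy puts the new value at the end of (5), where it stays until the reading flips. The reading can flip only after all the other terms have done so. The incorrect initial leave entries at $U_z$ and $R_{y_0}$ can only delay this propagation. This proves the three properties. It also shows that a reading flips at most once per episode.

*The learner cannot exit early.* Suppose the table is stationary. The listed policy of $\mathsf P_1$ samples the next entry at every $T_z$ and the leave entry at every $U_z$, so these are consistent. The greedy $\mathsf P_1$ then never leaves at a state $U_z$, and every job is reached. By the refresh jobs, every sequence (5) is constant and every leave entry at a state $R_z$ equals 2.

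In particular, the first flip of $y_0$ has occurred. If another flip were enabled, its copy would not yet have been refreshed, and its copy job would pass all tests and sample an inconsistent entry. So nothing is enabled. The reading of $y_n$ has then flipped $2^{n+1}$ times, in as many different episodes. ∎

## V. Polynomial cases

Let the game have $N$ state-action pairs, paths of length at most $H$, and integer rewards of magnitude at most $B\ge1$. By induction on the updates, all entries of $q$ are integers in $[-HB,HB]$. In this section every sample of an episode is processed at least once, in any order. A *round* consists of one episode for each training pair in use.

**Theorem 3 (Short lists).**

*(a) If both lists are empty, the table is stationary after $O(NH^2B)$ episodes.*

*(b) If each list has at most one policy, or one list is empty, the one-sided variant changes the table in at most $|\mathcal S|NHB$ rounds. After a round with no change, the table is protective.*

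*Proof.* (a) Give each action a key, consisting of its entry and its place in the tie-breaking order. Rank the keys at a state by its owner's preference. An episode changes only the top-ranked entry. If that action stays on top, the second-ranked key is unchanged. Otherwise the old second key moves to the top, and the new second key is strictly worse.

A state with $d$ actions has at most $d(2HB+1)$ possible keys. The greedy actions therefore change at most $N(2HB+1)$ times in total. Among the first $N(2HB+1)+1$ groups of $H$ consecutive episodes, some group has no such change and repeats a single play. After its $t$th episode, the last $t$ entries of that play are consistent and remain so. The table is stationary at the end of the group.

(b) An entry at a state of $\mathsf P_1$ can rise only if a policy in $\Pi_1$ selects its action. An entry at a state of $\mathsf P_2$ can fall only if a policy in $\Pi_2$ selects its action. If one list is empty, all entries move in one direction. Under either hypothesis, each state thus has at most one non-monotone entry.

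Let $D(s)$ be the sum of the total variations of the entries at $s$. A monotone entry contributes at most $HB$. Consider the remaining entry, if any, and let $s'$ be its successor. Its distance from its target starts at no more than $B$. Changes of $v(s')$ increase this distance by at most $D(s')$ in total, and each update decreases it by exactly the amount the entry moves. This entry therefore contributes at most $B+D(s')$.

If $s$ has $d(s)$ actions, we obtain $D(s)\le d(s)HB+D(s')$. Iterating along a path gives $D(s)\le NHB$. Each change has size at least one, so there are at most $|\mathcal S|NHB$ changes.

In a round with no change, no entry sampled against $\sigma\in\Pi_2$ exceeds its target, and no entry sampled against $\mu\in\Pi_1$ is below its target. Section II-B then gives (2). ∎

**Remark 1 (Replay).** The lower bounds concern learning from the latest episode, and the games themselves are easy. Suppose that all samples are stored and made consistent, by backward induction, after each episode. Then every round that changes the table samples a new state-action pair, so at most $N$ rounds do. In the games of Theorems 1 and 2, full replay reduces the number of episodes from at least $2^n$ to $O(n)$.

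## VI. Conclusion

The finite computation of opponent-informed Q-learning cannot be improved to polynomial computation when the method is run with unit steps, zero initialization, fixed tie-breaking, and no replay. Its exit condition can take exponential time under every schedule and update order. With backward updates and two listed policies per player, the security guarantee itself can take exponential time to become true.

We have not determined whether this last statement extends to arbitrary update orders, random tie-breaking, or Boltzmann play against the listed opponents. The time to protection of the one-sided variant also remains open when one list has a single policy and the other has several.
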